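# On the Optimal Trade-off Between Masking and Swamping Robustness of Affine Invariant Nonparametric Outlier Identifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Serfling (2015) evaluated masking and swamping breakdown points (MBP and SBP) for two families of univariate outlier identifiers, with the replacement points restricted to outliers. We allow arbitrary replacements and optimize over identifiers. Fix any dimension $d$ and any affine invariant model of continuous distributions with designated centers. We show that an affine invariant identifier can asymptotically guarantee a Type A MBP of $m>0$, uniformly over bounded samples, together with a Type A SBP of $s>0$, uniformly over the model, if and only if $m+s\le 1-\kappa$. Here $\kappa$ is an explicit constant of the model. The optimal sum is $1$ for symmetric unimodal and for log-concave distributions, and $1/(d+1)$ for all continuous distributions centered at halfspace medians. For each model, one outlyingness function attains the whole boundary. For the first and last of these models a new explicit function, *chord outlyingness*, also does so. At univariate symmetric unimodal distributions its four breakdown points tend to $1-\lambda$, $\gamma$, $\lambda$ and $1$, where $\lambda$ and $\gamma$ are the thresholds. With its fences matched to those of the boxplot at the normal distribution, its limiting Type A pair (MBP, SBP) there is $(0.44,0.56)$, against $(0.25,0.41)$ for the boxplot.

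*AMS Subject Classification:* Primary 62G35, Secondary 62H99.

*Key words and phrases:* Nonparametric; Outlier detection; Masking; Swamping; Breakdown point; Optimality; Boxplot.

## 1 Introduction

Contamination can make an outlier identifier accept remote points, which is masking, or reject central ones, which is swamping. Widening the fences guards against the second error and tends to invite the first. This paper asks how much protection against both can be had at once.

Masking and swamping breakdown points originate with Davies and Gather (1993). They were developed by Becker and Gather (1999) and Dang and Serfling (2010), and placed in a general framework by Serfling and Wang (2014). Wang and Serfling (2015), hereafter WS, evaluated the four resulting measures for scaled deviation and centered rank outlyingness,

$$\frac{|x-\mu(F)|}{\sigma(F)}\qquad\text{and}\qquad |2F(x)-1|.$$

Wang and Serfling (2018) treated several multivariate identifiers.

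The results of WS leave two questions open. First, their values refer to replacement by outliers. WS remark that inliers can also cause breakdown, but give counts for this only in the centered rank case. Second, the calculations concern particular identifiers, and do not show what the best identifier can achieve.

Our main results are the following.

1. For any affine invariant model of continuous distributions on $\mathbb R^d$, Theorem 3 determines the positive Type A pairs (MBP, SBP) that affine invariant identifiers can guarantee asymptotically, in the uniform senses of Section 2.2. It supplies one outlyingness function that is optimal at all thresholds. Off a single contour, this function asymptotically flags every point that can be flagged by a lower semicontinuous competitor with the same SBP guarantee.

2. Theorem 5 treats the four measures for the explicit *chord outlyingness*. Its Type A MBP is exactly $\lceil n(1-\lambda)\rceil/n$ at every sample. If all projections of $F$ are symmetric and unimodal, its Type A SBP is $\lambda+O_P(\sqrt{d/n})$. For $d=1$ both limits are twice those of centered rank outlyingness at the same $\lambda$, under arbitrary replacements.

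3. Propositions 8 and 9 give the exact Type A SBP under arbitrary replacements for centered rank outlyingness, for (Median, MAD) with $n$ odd, and for the boxplot. At the normal distribution the boxplot's value $0.75$ becomes $0.41$.

The closest earlier optimality result known to us is due to Yohai and Zamar (2004). Under additive contamination, they compute the trade-off between coverage and length robustness of sign test intervals. They also show that these are asymptotically shortest among robust nonparametric intervals for the univariate median. Theorem 3(iii) and Proposition 7 are in that spirit.

Several of our methods have precedents. Minimum distance constructions and bounds by variation distance come from Donoho and Liu (1988), He, Simpson and Portnoy (1990), and He and Simpson (1993); see also Zhu, Jiao and Steinhardt (2020). The number of replacements needed to reverse a test is studied by Zhang (1996) and Ke and Avella Medina (2026). Luo and Gao (2024) give confidence sets for a normal mean under contamination above one half. Slabs occur in the local depth of Agostinelli and Romanazzi (2011), and comparison of a distribution function with its chords underlies the dip statistic of Hartigan and Hartigan (1985).

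Section 2 gives definitions and two lemmas. Section 3 contains the main results, and Section 4 applies them to the boxplot. Proofs are in the Appendix.

## 2 Background definitions and tools

### 2.1 Identifiers and models

Let $\mathbb X_n=(X_1,\dots,X_n)$ be a sample in $\mathbb R^d$ with empirical distribution $\hat F_n$. An *identifier* consists, for each $n$, of a Borel function $O(x,\mathbb X_n)\in[0,1]$ and a threshold $\lambda$. It *flags* $x$ if $O(x,\mathbb X_n)>\lambda$. It is *affine invariant* if $O(gx,g\mathbb X_n)=O(x,\mathbb X_n)$ for every invertible affine map $g$. Let $O_n^*$ and $O_n^{**}$ be the infimum and supremum of $O(\cdot,\mathbb X_n)$.

A distribution is *continuous* if every hyperplane has probability zero. A *model* $\mathcal F$ is a nonempty set of pairs $(F,\theta)$, closed under invertible affine maps, in which $F$ is continuous and $\theta\in\mathbb R^d$ is its designated center. Put $\mathcal F_x=\{F:(F,x)\in\mathcal F\}$.

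The *symmetric unimodal model* $\mathcal S$ consists of the pairs for which every projection $w'(X-\theta)$, $w\ne0$, has an even density that is nonincreasing on $(0,\infty)$.

We write $\|G-H\|=\sup_A|G(A)-H(A)|$, with $A$ ranging over Borel sets, and $\Delta(G,H)$ for the same supremum over halfspaces. For a random sample from $F$, the quantity $\Delta_n=\Delta(\hat F_n,F)$ tends to $0$ almost surely. It also satisfies $E\Delta_n\le c_0\sqrt{d/n}$ with $c_0$ universal (Devroye and Lugosi, 2001, Chapters 3 and 4). The halfspace depth is

$$\mathrm{HD}(x,G)=\inf_{w\ne0}G\{y:w'(y-x)\le0\}.$$

### 2.2 Masking and swamping robustness measures

Let $\mathbb X_{n,k}$ denote any sample obtained by replacing at most $k$ observations by *arbitrary* points. Define the following integers, with $\min\emptyset=\infty$.

- $k_M$ is the least $k$ for which the points left unflagged by some $\mathbb X_{n,k}$ form an unbounded set.
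- $k_S$ is the least $k$ for which $\theta$ is in the closure of the set of points flagged by some $\mathbb X_{n,k}$.

The Type A measures are $\mathrm{MBP}^{(A)}=k_M/n$ and $\mathrm{SBP}^{(A)}=k_S/n$. They agree with the definitions in Section 2.2 of WS whenever the population outlyingness satisfies

$$O(x_j,F)\to1\iff|x_j|\to\infty,\qquad O(x_j,F)\to0\iff x_j\to\theta. \tag{1}$$

For a population threshold $\gamma$, the Type B measures $\mathrm{MBP}^{(B)}$ and $\mathrm{SBP}^{(B)}$ are the least fractions $k/n$ for which, respectively,

$$\inf_{\mathbb X_{n,k}}\ \inf_{O(y,F)>\gamma}O(y,\mathbb X_{n,k})\le O_n^*,\qquad \sup_{\mathbb X_{n,k}}\ \sup_{O(y,F)\le\gamma}O(y,\mathbb X_{n,k})\ge O_n^{**}.$$

To compare identifiers over a whole model we use uniform versions of the Type A measures.

*Swamping.* An identifier *guarantees level $s$ on $\mathcal F$* if, for every $\varepsilon>0$,

$$\sup_{(F,\theta)\in\mathcal F}P_F\{\mathrm{SBP}^{(A)}\le s-\varepsilon\}\to0\qquad(n\to\infty).$$

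These events are universally measurable because $O$ is Borel.

*Masking.* In the spirit of Tyler (1994), consider all samples having at least $n-k$ points in the closed unit ball. Let $\bar k_M$ be the least $k$ for which the points left unflagged by some such sample form an unbounded set. The *uniform MBP* is $\overline{\mathrm{MBP}}=\bar k_M/n$.

For an affine invariant identifier, $\overline{\mathrm{MBP}}\le\mathrm{MBP}^{(A)}$ at every sample. The two coincide in all the examples of WS, because below breakdown their fences are bounded in terms of the extreme retained observations.

### 2.3 Two key lemmas

The first lemma adapts classical equivariance arguments (Donoho and Huber, 1983; Davies and Gather, 2005).

**Lemma 1.** *(i) If $O$ is translation invariant and $1\le k_M\le n$, then $k_M+k_S\le n+1$.*

*(ii) Let $O$ be affine invariant and $n\ge d$. Suppose that $O(x,\mathbb X_n)\to O_n^{**}$ as $|x|\to\infty$, and that $\{y:O(y,F)\le\gamma\}$ has an interior point. Then $\mathrm{SBP}^{(B)}\le(n-d)/n$.*

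For $w\ne0$ and $0<t<1$, define the slab

$$S(x,w,t)=\{y:t\le w'(y-x)\le1\}.$$

Its distance from $x$ is $t/|w|$ and its width is $(1-t)/|w|$. For $t$ near $1$ it is therefore thin relative to its distance from $x$.

**Lemma 2.** *Let $O$ be affine invariant, fix $n$, and suppose $1\le\bar k_M\le n$. There is $t_0\in(0,1)$ such that, for all $x$ and $w\neq0$, every sample with at least $n-\bar k_M+1$ points in $S(x,w,t_0)$ flags $x$.*

## 3 MBP and SBP results

### 3.1 The optimal trade-off for an arbitrary model

Lemma 2 suggests measuring how much mass a member of the model can place in a thin slab away from its center. Put

$$\omega(t)=\sup_{(F,\theta)\in\mathcal F}\ \sup_{w\ne0}F(S(\theta,w,t)),\qquad \kappa=\lim_{t\uparrow1}\omega(t).$$

The limit exists because $\omega$ is nonincreasing.

Let $\overline{\mathcal F}_x$ be the weak closure of $\mathcal F_x$ among probability measures on the one-point compactification $\mathbb R^d\cup\{\infty\}$. This set is compact. Define

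$$\rho_0(x,G)=\inf_{H\in\mathcal F_x}\|G-H\|,\qquad \rho(x,G)=\inf_{H\in\overline{\mathcal F}_x}\|G-H\|.$$

Let $\mathcal A_J$ consist of the unions of at most $J$ closed parallelotopes, including the empty union. With $A^\circ$ the interior of $A$, put

$$\rho_J(x,G)=\inf_{H\in\overline{\mathcal F}_x}\ \sup_{A\in\mathcal A_J}\{G(A^\circ)-H(A)\},\qquad J\ge1.$$

Our sample outlyingness function is

$$O_{\mathcal F}(x,\mathbb X_n)=\rho_{J_n}(x,\hat F_n),\qquad J_n=1+\lfloor\log n\rfloor .$$

**Theorem 3.** *Let $\mathcal F$ be a model on $\mathbb R^d$. Let $G$ be any continuous distribution and $x$ any point.*

*(i) $O_{\mathcal F}$ is affine invariant and lower semicontinuous. At every threshold $\lambda\in(0,1)$ it guarantees level $\lambda$ on $\mathcal F$, and for every $n$ it has*

$$\overline{\mathrm{MBP}}\ge1-\kappa-\lambda.$$

*Under sampling from $G$, $O_{\mathcal F}(x,\mathbb X_n)\to\rho(x,G)$ almost surely.*

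*(ii) Every affine invariant identifier that guarantees a level $s>0$ on $\mathcal F$ satisfies*

$$\limsup_{n\to\infty}\overline{\mathrm{MBP}}\le(1-\kappa-s)_+ .$$

*(iii) Let any identifier, invariant or not, guarantee level $s$ on $\mathcal F$. If $\rho_0(x,G)<s$, then $P_G\{x\text{ is flagged}\}\to0$. The same conclusion holds when $\rho(x,G)<s$, provided that for each $n$ the function $O(x,\cdot)$ is lower semicontinuous at $G^n$-almost every sample.*

*In particular, let $m,s>0$. An affine invariant identifier that guarantees level $s$ and has $\liminf\overline{\mathrm{MBP}}\ge m$ exists if and only if*

$$m+s\le1-\kappa .$$

**Remarks.** (a) At threshold $s$, the function $O_{\mathcal F}$ eventually flags each $x$ with $\rho(x,G)>s$. By (iii), no lower semicontinuous competitor with the same guarantee can asymptotically flag a point with $\rho(x,G)<s$. Thus the best MBP and the largest outlier region are obtained together.

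(b) Part (ii) concerns the uniform MBP. For the ordinary MBP, the corresponding bound is Lemma 1(i) when $\kappa=0$, and Proposition 7 for the unrestricted univariate model. We do not claim it for the ordinary MBP in general.

(c) We make no claim that $O_{\mathcal F}$ is easy to compute. Section 3.2 gives an explicit substitute for two leading models.

**Examples.** (i) *Symmetric unimodal distributions.* The distribution function $K$ of $w'(X-\theta)$ is concave on $[0,\infty)$, and $K(0)=1/2$. Hence $K(1)-K(t)\le(1-t)/2$. So $\kappa=0$ and the optimal sum is $1$.

(ii) *Log-concave densities, centered at the mean.* The projection $w'(X-\theta)$ is log-concave with mean zero. If its standard deviation is $\sigma$, its density is at most $1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5). With Chebyshev's inequality this gives

$$F(S(\theta,w,t))\le\min\{(1-t)/\sigma,\ \sigma^2/t^2\}\le\{(1-t)/t\}^{2/3}.$$

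The optimal sum is again $1$, with no symmetry assumed.

(iii) *Gross error models.* Take all $((1-\delta)F+\delta Q,\theta)$ with $(F,\theta)\in\mathcal S$ and $Q$ continuous. Then $\delta\le\omega(t)\le\delta+(1-t)/2$, so the optimal sum is $1-\delta$.

(iv) *All continuous distributions, centered at points of maximal halfspace depth.* Such points have depth at least $1/(d+1)$ (Rado, 1946), so $\kappa\le d/(d+1)$.

For the reverse inequality, spread mass $1/(d+1)$ over a small ball at each vertex of a simplex. Wherever $\theta$ lies, some barycentric coordinate $b$ has $b(\theta)\ge1/(d+1)$. On $d$ of the balls $|b|\le\eta$, where $\eta\to0$ with the radius. Those balls lie in the slab given by

$$w'(y-\theta)=\frac{b(\theta)-b(y)}{b(\theta)+\eta},\qquad t=\frac{b(\theta)-\eta}{b(\theta)+\eta}.$$

The optimal sum is therefore $1/(d+1)$, and no other choice of centers improves it. $\square$

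### 3.2 MBP and SBP for chord outlyingness

Put

$$D_{w,t}(x,G)=t\,G(S(x,w,t))+(1-t)\Big[G\{y:w'(y-x)\ge t\}-\tfrac12\Big], \tag{2}$$

and define *chord outlyingness* by

$$C(x,G)=\sup_{w\ne0,\ 0<t<1}D_{w,t}(x,G).$$

Its sample version is $C(x,\hat F_n)$. If $G$ is continuous and $K$ is the distribution function of $w'(X-x)$, then

$$D_{w,t}(x,G)=\tfrac12+t\big(K(1)-\tfrac12\big)-K(t). \tag{3}$$

This is the height at $t$, above the graph of $K$, of the segment joining $(0,\frac12)$ to $(1,K(1))$.

**Lemma 4.** *$C$ is affine invariant, takes values in $[0,1]$, and has the following properties.*

*(i) $\frac12-\mathrm{HD}(x,G)\le C(x,G)\le1-\mathrm{HD}(x,G)$.*

*(ii) $|D_{w,t}(x,G)-G(S(x,w,t))|\le(1-t)/2$.*

*(iii) $|C(x,G)-C(x,H)|\le\min\{\|G-H\|,\,2\Delta(G,H)\}$.*

*(iv) If $F$ is continuous, so is $C(\cdot,F)$. If $(F,\theta)\in\mathcal S$, then $C(\theta,F)=0$ and (1) holds.*

**Theorem 5.** *For chord outlyingness with $\lambda,\gamma\in(0,1)$, the following hold.*

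*(i) Type A masking. At every sample in every dimension,*

$$\mathrm{MBP}^{(A)}=\overline{\mathrm{MBP}}=\lceil n(1-\lambda)\rceil/n .$$

*(ii) Type A swamping. For every continuous $F$ and every center $\theta$,*

$$\lambda-C(\theta,F)-2\Delta_n\le\mathrm{SBP}^{(A)}\le(\lfloor n\lambda\rfloor+1)/n .$$

*(iii) Type B masking. If $(F,\theta)\in\mathcal S$, then $\mathrm{MBP}^{(B)}\ge\gamma-4\Delta_n$. If also $d=1$, then $\mathrm{MBP}^{(B)}\to\gamma$ in probability.*

*(iv) Type B swamping. If $(F,\theta)\in\mathcal S$, $n>d$, and no $d+1$ observations lie on a hyperplane, then $\mathrm{SBP}^{(B)}=(n-d)/n$.*

**Remarks.** (a) Chord outlyingness guarantees level $\lambda$ on $\mathcal S$, and so attains the optimal sum $1$. Its Type B SBP equals the bound of Lemma 1(ii).

(b) At a point of maximal halfspace depth, Lemma 4(i) gives $C(\theta,F)\le d/(d+1)$. For $\lambda>d/(d+1)$, the same identifier therefore also attains the optimal sum $1/(d+1)$ of Example (iv).

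(c) For smaller $\lambda$, a sample far from the model may have an empty nonoutlier region. The framework permits this through $O_n^*>0$. For $d=1$ and $\lambda\ge1/2$, the region always contains the sample median. $\square$

Next we show that its fences are the best possible.

**Proposition 6.** *Take $\mathcal F=\mathcal S$. If $d=1$, $(F,\theta)\in\mathcal S$ and $c=|x-\theta|>0$, then*

$$C(x,F)=\rho_0(x,F)=\max_{0\le v\le c}\ \frac{c}{c+v}\,\big(2F(\theta+v)-1\big), \tag{4}$$

*and the infimum defining $\rho_0$ is attained. The same holds for a nondegenerate normal $F$ on $\mathbb R^d$, with $c$ the Mahalanobis distance of $x$ and with $\Phi(v)$ in place of $F(\theta+v)$.*

**Remarks.** (a) By Theorem 3(iii), at these $F$ no identifier guaranteeing level $\lambda$ on $\mathcal S$ can asymptotically flag a point with $C(x,F)<\lambda$. This requires neither invariance nor semicontinuity of the competitor.

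(b) The first factor in (4) is the scaled deviation $\tilde O=c/v$ in its normalized form $\tilde O/(1+\tilde O)$. The second is the centered rank outlyingness of $\theta+v$. The optimal function is thus the product of the two functions studied by WS, maximized over the scale. $\square$

Without shape restrictions, there is an exact univariate statement for every $n$. Let $B$ be the number of observations below $\theta$. When $\theta$ is the median of a continuous $F$, $B$ is binomial$(n,\frac12)$.

**Proposition 7.** *Let $d=1$ and $1\le k\le n$. Suppose a translation invariant identifier has $k_M\ge k$ at every sample of distinct values. For every $\varepsilon>0$ there is a symmetric continuous $F$, with unique median $\theta$, such that*

$$k_S\le\big(\min\{B,n-B\}-k+1\big)_+$$

*with probability at least $1-\varepsilon$. Chord outlyingness with $\lceil n(1-\lambda)\rceil=k$ satisfies the reverse inequality almost surely under every continuous $F$.*

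### 3.3 SBP for centered rank and scaled deviation outlyingness

Let $d=1$, and let $k(x)$ be the least number of replacements that flags $x$. Then

$$k_S=\lim_{\eta\downarrow0}\ \min_{|x-\theta|<\eta}k(x). \tag{5}$$

The limits in Propositions 8 and 9 hold almost surely under sampling from $F$, where $(F,0)\in\mathcal S$.

**Proposition 8.** *(i) For centered rank outlyingness with $\lambda\in(0,1)$ and $r=\lceil n(1-\lambda)/2\rceil$,*

$$k(x)=\big(\min\{\#\{X_i\le x\},\#\{X_i>x\}\}-r+1\big)_+,$$

*and $\mathrm{SBP}^{(A)}\to\lambda/2$.*

*(ii) Let $n=2h-1$ and $\beta>0$, and flag $x$ when $|x-\mathrm{Med}|>\beta\,\mathrm{MAD}$. Then*

$$k(x)=\min_{\mu\ne x}\Big(h-\min\big\{\#\{X_i\ge\mu\},\ \#\{X_i\le\mu\},\ \#\{|X_i-\mu|<|\mu-x|/\beta\}\big\}\Big)_+,$$

$$\mathrm{SBP}^{(A)}\to\inf_{z>0}\max\Big\{F(z)-\tfrac12,\ \tfrac12-F(z+z/\beta)+F(z-z/\beta)\Big\}.$$

*For $\beta\ge1$, the least value of this limit over $\mathcal S$ is $\beta/(2\beta+4)$.*

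### 3.4 Summary of MBP and SBP results

The table gives the least limiting Type A values over univariate symmetric unimodal distributions.

| | Centered rank | Med, MAD ($\beta\ge1$) | Chord |
|---|---|---|---|
| MBP | $(1-\lambda)/2$ | $1/2$ | $1-\lambda$ |
| SBP, outliers only (WS) | $(1+\lambda)/2$ | $1/2$ | – |
| SBP, arbitrary replacements | $\lambda/2$ | $\beta/(2\beta+4)$ | $\lambda$ |
| MBP + SBP, arbitrary replacements | $1/2$ | $1-1/(\beta+2)$ | $1$ |

Centered rank outlyingness gains nothing from unimodality. The pair (Median, MAD) approaches the optimal sum only as its fences recede to infinity. Chord outlyingness attains that sum at every threshold.

## 4 Consequences for the boxplot

### 4.1 The boxplot under arbitrary replacements

Consider hinges $\hat Q_1=X_{r:n}$ and $\hat Q_3=X_{n+1-r:n}$, with $r\le n/2$ and $r/n\to\alpha\in(0,\frac12)$. The fences lie at distance $\beta(\hat Q_3-\hat Q_1)$ beyond the hinges, where $\beta>0$. Put $\lambda=\beta/(1+\beta)$.

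**Proposition 9.** *For this identifier,*

$$k(x)=\min_{w\ne0}\Big\{\big(\#\{w(X_i-x)\le\lambda\}-r+1\big)_++\big(\#\{w(X_i-x)>1\}-r+1\big)_+\Big\},$$

$$\mathrm{SBP}^{(A)}\to1-2\alpha-\max_{0\le z\le F^{-1}(1-\alpha)}\{F(z)-F(\lambda z)\}.$$

*The least value of this limit over $\mathcal S$ is $(\frac12-\alpha)(1+\lambda)$.*

Here the center is the median. Treating the whole population box as central could only lower the SBP.

*Illustration.* Move the lowest 41% of the standard normal distribution to the point $0.5$. The quartiles become $0.412$ and $0.674$, and the usual lower fence becomes $0.02$. The original median is now flagged.

### 4.2 Fences for chord outlyingness

**Proposition 10.** *Let $d=1$ and $\frac12\le\lambda<1$. The sample nonoutlier region of chord outlyingness is the interval $[L(\mathbb X_n),-L(-\mathbb X_n)]$, where*

$$L(\mathbb X_n)=\max_{\substack{1\le i\le j\le n\\ j-i+1>n\lambda}}\left\{X_{i:n}-\frac{i-1+n(\lambda-\frac12)}{j-i+1-n\lambda}\,(X_{j:n}-X_{i:n})\right\}.$$

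Thus every box holding more than $n\lambda$ observations proposes a fence with its own multiplier, and the innermost proposal is used. This takes $O(n^2)$ operations.

### 4.3 The MBP versus SBP trade-off

The next table gives limiting Type A values at $N(0,1)$. The tertile boxplot is the variant proposed by WS, with $\alpha=1/3$ and $\beta=2.64$.

| Identifier | Fences | MBP | SBP, outliers only (WS) | SBP, arbitrary replacements |
|---|---|---|---|---|
| Boxplot | ±2.70 | 0.250 | 0.750 | 0.407 |
| Tertile boxplot | ±2.70 | 0.333 | 0.667 | 0.289 |
| Med, MAD, $\beta=4$ | ±2.70 | 0.500 | 0.500 | 0.379 |
| Chord, $\lambda=0.5$ | ±2.05 | 0.500 | – | 0.500 |
| Chord, $\lambda=0.559$ | ±2.70 | 0.441 | – | 0.559 |
| Chord, $\lambda=0.75$ | ±7.33 | 0.250 | – | 0.750 |

With equal fences and arbitrary replacements, chord outlyingness improves on both boxplots in both measures. By Theorem 3(iii) and Proposition 6, no identifier whose fences tend to $\pm2.70$ at $N(0,1)$ guarantees more than $0.56$ on $\mathcal S$. The pair $(0.25,0.75)$ can be guaranteed on $\mathcal S$, but only with fences at least about $7.3$ standard deviations from a normal mean.

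## Appendix

We use two elementary facts. First, for $|x|>R>0$,

$$\{y:|x'y|\le R|x|\}=S(x,w,t),\qquad w=\frac{-x}{|x|(|x|+R)},\quad t=\frac{|x|-R}{|x|+R}. \tag{6}$$

Second, for continuous $F$, with the supremum taken over hyperplanes $\Pi$,

$$m_F(\eta):=\sup_\Pi F\{y:\operatorname{dist}(y,\Pi)\le\eta\}\to0\qquad(\eta\downarrow0). \tag{7}$$

Otherwise there would be slabs of vanishing width with masses at least some $\delta>0$. They would all meet a fixed ball, so a subsequence would converge to a hyperplane. By Fatou's lemma that hyperplane would have mass at least $\delta$.

**Proof of Lemma 1.** (i) Put $k=k_M-1$. A bounded set $V$ contains every point left unflagged after $k$ replacements. This applies in particular when the first $k$ observations are shifted by $-a$. By invariance, shifting the other $n-k$ observations by $a$ instead leaves only points of $V+a$ unflagged. For large $|a|$ this flags $\theta$, so $k_S\le n-k$.

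(ii) Take a hyperplane through $d$ observations, and a point $y$ off it with $O(y,F)\le\gamma$. Let $g_\eta$ fix the hyperplane pointwise and contract the orthogonal direction by the factor $\eta$. Then $g_\eta\mathbb X_n$ involves at most $n-d$ replacements. As $\eta\downarrow0$,

$$O(y,g_\eta\mathbb X_n)=O(g_\eta^{-1}y,\mathbb X_n)\to O_n^{**}.\qquad\square$$

**Proof of Lemma 2.** There is $R\ge1$ such that every sample with at least $n-\bar k_M+1$ points in the unit ball flags all points of norm greater than $R$. Choose $t_0$ with $1/(2(1-t_0))>R$.

Given the sample, take an invertible affine map $g$ with first coordinate

$$g_1(y)=\frac{1-w'(y-x)}{2(1-t_0)}.$$

Shrink its other coordinates until their joint norm is at most $\frac12$ at every observation. Observations in the slab have $g_1\in[0,\frac12]$, so they are mapped into the unit ball. Also $|gx|\ge g_1(x)>R$. Hence $g\mathbb X_n$ flags $gx$, and by invariance $\mathbb X_n$ flags $x$. $\square$

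**Proof of Theorem 3(i).** *Invariance and semicontinuity.* An invertible affine map $g$ extends to a homeomorphism of the compactification. It preserves $\mathcal A_J$ and carries $\overline{\mathcal F}_x$ to $\overline{\mathcal F}_{gx}$. This gives invariance.

For compact $A\subset\mathbb R^d$, the function $\hat F_n(A^\circ)-H(A)$ is jointly lower semicontinuous in $(\mathbb X_n,H)$. This property survives a supremum over $A$ and an infimum over the compact set $\overline{\mathcal F}_0$. Since $O_{\mathcal F}(x,\mathbb X_n)=O_{\mathcal F}(0,\mathbb X_n-x)$, the function $O_{\mathcal F}$ is jointly lower semicontinuous.

*Masking.* Let at least $n-k$ observations lie in the unit ball, and let $|x|>3$. Let $A$ be a cube of side $4$, centered at $0$, with one axis along $x$. Then $\hat F_n(A^\circ)\ge1-k/n$, and $A$ lies in the open set $\{y:|x'y|<3|x|\}$. By (6) and the portmanteau theorem, every $H\in\overline{\mathcal F}_x$ gives that open set mass at most $\omega((|x|-3)/(|x|+3))$. Thus

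$$O_{\mathcal F}(x,\mathbb X_n)\ge1-\frac kn-\omega\!\left(\frac{|x|-3}{|x|+3}\right).$$

If $k/n<1-\kappa-\lambda$, the right side exceeds $\lambda$ outside a ball that does not depend on the sample. This proves the bound on $\overline{\mathrm{MBP}}$.

*Swamping.* Put $\Gamma_n=\sup_{A\in\mathcal A_{J_n}}|\hat F_n(A)-F(A)|$. Halfspaces pick out at most $(n+1)^{d+1}$ subsets of $n$ points, and a member of $\mathcal A_J$ is built from at most $2dJ$ halfspaces. The Vapnik–Chervonenkis inequality (Devroye, Györfi and Lugosi, 1996, Theorem 12.5) therefore gives, for every $F$,

$$P_F\{\Gamma_n>\varepsilon\}\le8(n+1)^{2d(d+1)J_n}e^{-n\varepsilon^2/32}. \tag{8}$$

The bound is summable in $n$.

Let $(F,\theta)\in\mathcal F$ and $a=y-\theta$. The translate $H$ of $F$ by $a$ belongs to $\mathcal F_y$. If $z\in A$ and $z+a\notin A$, then $z$ is within $|a|$ of one of the face hyperplanes of $A$. Hence $F(A)-H(A)\le2dJ_n\,m_F(|a|)$ for $A\in\mathcal A_{J_n}$, and so

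$$O_{\mathcal F}(y,\mathbb X_{n,k})\le k/n+\Gamma_n+2dJ_n\,m_F(|y-\theta|).$$

Let $y\to\theta$ with $n$ fixed. By (7), $\mathrm{SBP}^{(A)}\ge\lambda-\Gamma_n$. The guarantee now follows from (8).

*Consistency.* Sample from $G$. We have $G(A^\circ)=G(A)$, and almost surely no hyperplane contains more than $d$ observations. Hence

$$|O_{\mathcal F}(x,\mathbb X_n)-\rho_{J_n}(x,G)|\le\Gamma_n+2d^2J_n/n,$$

which tends to $0$ almost surely by (8).

The numbers $\rho_J(x,G)$, $J\geq1$, increase to a limit $\ell\le\rho(x,G)$. Choose minimizers $H_J$, and a subsequence converging to some $H\in\overline{\mathcal F}_x$. For every finite union $A$ of closed cubes, the portmanteau theorem gives, along that subsequence,

$$G(A)-H(A)\le\liminf\{G(A)-H_J(A)\}\le\ell .$$

Every compact subset of $\mathbb R^d$ is a decreasing intersection of such unions. The bound therefore holds for compact sets, and then for all Borel sets by inner regularity of $G$. Thus $\rho(x,G)\le\|G-H\|\le\ell$. $\square$

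**Proof of Theorem 3(ii).** Fix $\varepsilon\in(0,s)$. For large $n$ the guarantee implies that some sample leaves some point unflagged. Translation invariance then gives $\bar k_M\le n$. There is nothing to prove for those $n$ with $\bar k_M=0$.

For the other $n$, take $t_0$ from Lemma 2. Since $\omega(t_0)\ge\kappa$, we can choose $(F,\theta)\in\mathcal F$ and $w$, depending on $n$, with $F(S(\theta,w,t_0))\ge\kappa-\varepsilon$. By Hoeffding's inequality, this slab contains at least $n(\kappa-2\varepsilon)$ observations with probability at least $1-e^{-2n\varepsilon^2}$.

On that event, move further observations into the slab until it holds at least $n-\bar k_M+1$. This flags $\theta$, so

$$\mathrm{SBP}^{(A)}\le\big(1-\overline{\mathrm{MBP}}+1/n-\kappa+2\varepsilon\big)_+ .$$

The guarantee is uniform in $F$. For large $n$, therefore, the same event meets the event $\{\mathrm{SBP}^{(A)}>s-\varepsilon\}$. It follows that $\overline{\mathrm{MBP}}\le1-\kappa-s+3\varepsilon+1/n$. Let $n\to\infty$ and then $\varepsilon\downarrow0$. $\square$

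**Proof of Theorem 3(iii).** Choose $H\in\overline{\mathcal F}_x$ with $r=\|G-H\|<s$, and $H_j\in\mathcal F_x$ converging to $H$. Skorokhod's representation and maximal coupling give variables $Z^{(j)}\sim H_j$, $Z\sim H$ and $Y\sim G$ such that

$$Z^{(j)}\to Z\ \text{ almost surely},\qquad P(Y\ne Z)=r.$$

If $\rho_0(x,G)<s$, we take $H\in\mathcal F_x$, $H_j=H$ and $Z^{(j)}=Z$.

Take $n$ independent copies. In the sample $(Z_i^{(j)})_{i\le n}$, replace the $i$th point by $Y_i$ whenever $Y_i\ne Z_i$. The number of these indices is binomial$(n,r)$ and does not depend on $j$.

The modified sample equals $(Y_i)_{i\le n}$ in the $\rho_0$ case, and converges to it in general. Under either hypothesis, if $(Y_i)_{i\le n}$ flags $x$, then almost surely so does the modified sample for all large $j$. The point $x$ is the center of $H_j$. With $\varepsilon=(s-r)/2$, Fatou's lemma and Hoeffding's inequality give

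$$P_G\{x\text{ is flagged}\}\le\liminf_{j\to\infty}P_{H_j}\{\mathrm{SBP}^{(A)}\le s-\varepsilon\}+e^{-2n\varepsilon^2}.$$

The right side tends to $0$ by the guarantee.

The last assertion of the theorem follows from (ii), and from (i) with $\lambda=s$. $\square$

**Proof of Lemma 4.** Invariance is immediate. Letting $t\downarrow0$ in (2) gives the lower bound in (i). The inequality $D_{w,t}\le G\{y:w'(y-x)>0\}$ gives the upper bound.

Part (ii) follows from the identity

$$D_{w,t}=G(S(x,w,t))+(1-t)\big[G\{y:w'(y-x)>1\}-\tfrac12\big].$$

Letting $t\uparrow1$ then shows that $C\ge0$. Up to a constant, (2) is a convex combination of the probabilities of a slab and a halfspace, which gives (iii).

For (iv), continuity follows from translation invariance, (iii) and (7). Now let $(F,\theta)\in\mathcal S$. By (3) and concavity, $C(\theta,F)=0$. For $x\ne\theta$ we have $\mathrm{HD}(x,F)<\frac12$, so $C(x,F)>0$. By (ii) and (6), $C(x,F)\to1$ as $|x|\to\infty$.

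It remains to exclude $C(x,F)=1$. Suppose $D_{w_j,t_j}(x,F)\to1$. Since $D_{w,t}\le(1+t)/2$, we have $t_j\to1$, and by (ii) the masses of the slabs tend to $1$. The slabs then meet a fixed ball, so their distances $t_j/|w_j|$ from $x$ are bounded. Their widths $(1-t_j)/|w_j|$ therefore tend to $0$, contradicting (7). $\square$

**Proof of Theorem 5.** (i) Suppose at least $n-k$ observations lie in the unit ball. For $|x|>1$, Lemma 4(ii) and (6) give

$$C(x,\hat F_n)\ge1-\frac kn-\frac1{|x|+1}.$$

Hence $\bar k_M\ge\lceil n(1-\lambda)\rceil$. Conversely, move $k=\lceil n(1-\lambda)\rceil$ observations to an arbitrary $x$. The depth of $x$ is then at least $k/n$, so $x$ is unflagged by Lemma 4(i). Thus $k_M\le k$, and $\bar k_M\le k_M$ completes the proof.

(ii) If $k$ replacements flag $y$, Lemma 4(iii) gives $\lambda<C(y,F)+2\Delta_n+k/n$. Letting $y\to\theta$ proves the lower bound. The upper bound follows from part (i) and Lemma 1(i).

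(iii) We have $O_n^*\le C(\theta,\hat F_n)\le2\Delta_n$. After $k$ replacements, every $y$ with $C(y,F)>\gamma$ has sample outlyingness at least $\gamma-2\Delta_n-k/n$. This proves the lower bound.

Now let $d=1$. We first show that

$$nO_n^*\to\infty\quad\text{in probability}. \tag{9}$$

Choose two nondegenerate compact intervals, a distance $2a>0$ apart, on which the density of $F$ is bounded below by a positive constant. Cut each into cells of length $1/n$, discarding any remainder. Fix an integer $N$.

For large $n$, each cell contains at least $N$ observations with probability bounded away from $0$. In either interval, the number of such cells thus has mean of order $n$. It changes by at most $1$ when one observation changes, so its variance is $O(n)$ by the Efron–Stein inequality. With probability tending to $1$, both intervals therefore contain such a cell.

Every $x$ is at distance at least $a$ from one of these two cells. The closure of that cell is a slab $S(x,w,t)$ with $1-t\le1/(an)$. Lemma 4(ii) gives $nO_n^*\ge N-1/(2a)$, which proves (9).

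Fix $\varepsilon>0$ and choose $y$ with $\gamma<C(y,F)<\gamma+\varepsilon$. Proposition 6, whose proof does not use the present theorem, gives $H\in\mathcal S_y$ with $\|F-H\|=C(y,F)$.

For an integer $T$, partition the line into $\lceil n/T\rceil$ intervals $I_j$ of equal $H$-mass. Let $N_j$ be the number of observations in $I_j$. Keep $\min\{N_j,\lfloor nH(I_j)\rfloor\}$ of them and move the rest to $y$. The total number moved is at most

$$n\|F-H\|+\sum_j|N_j-nF(I_j)|+\lceil n/T\rceil .$$

The sum has mean at most $(n\lceil n/T\rceil)^{1/2}$. By Markov's inequality we can fix $T$ so that, for large $n$, the fraction moved is at most $\gamma+2\varepsilon$ with probability at least $1-\varepsilon$.

The new empirical distribution $\tilde F$ satisfies $\tilde F(I)\le H(I)+2T/n$ for every interval $I$ not containing $y$. Hence (2) gives

$$C(y,\tilde F)\le C(y,H)+2T/n=2T/n.$$

By (9), this is at most $O_n^*$ with probability tending to $1$. Since $\varepsilon$ is arbitrary, $\mathrm{MBP}^{(B)}\to\gamma$ in probability.

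(iv) By Lemma 4(ii) and (6), $C(x,\hat F_n)\to1=O_n^{**}$ as $|x|\to\infty$. By Lemma 4(iv), the set $\{y:C(y,F)\le\gamma\}$ is a bounded neighborhood of $\theta$. Lemma 1(ii) gives the upper bound.

Suppose fewer than $n-d$ replacements suffice. Then $D_{w_j,t_j}(y_j,\tilde F_j)\to1$ for some bounded sequence $y_j$ and modified empirical distributions $\tilde F_j$. As in the proof of Lemma 4, $t_j\to1$ and the masses of the slabs tend to $1$. Eventually each slab contains the whole modified sample, including $d+1$ original observations.

The distances $t_j/|w_j|$ are therefore bounded, and the widths tend to $0$. This is impossible, because the finitely many simplices spanned by $d+1$ observations all have positive width. $\square$

**Proof of Proposition 6.** Let $d=1$, and take $\theta=0$ and $x=-c$. Let $M$ be the maximum in (4). For $0<v<c$, the choice $w=1/(c+v)$ and $t=(c-v)/(c+v)$ gives

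$$D_{w,t}(x,F)=\frac{c}{c+v}\,(2F(v)-1).$$

With Lemma 4(iii) and (iv), this yields $M\le C(x,F)\le\rho_0(x,F)$. It suffices to find $H\in\mathcal S_x$ with $\|F-H\|\le M$.

Let $f$ be the density of $F$. For $r>0$ put $p(r)=f(r-c)$ and $q(r)=f(r+c)$, so that $q\le\min\{p,f(c)\}$. We give $H$ the density $\eta(|y+c|)$, where $\eta$ is nonincreasing on $(0,\infty)$ with integral $\frac12$. Then

$$\|F-H\|=\int_0^\infty\{(p-\eta)_++(q-\eta)_+\}\,dr .$$

*Case 1: $F(c)-\frac12\le2cf(c)$.* The function $\min\{p,f(c)\}$ is nonincreasing, with integral $2cf(c)+1-F(c)\ge\frac12$. The function $q$ is nonincreasing, with integral $1-F(c)\le\frac12$. Let $\eta$ be a convex combination of the two with integral $\frac12$. Then $q\le\eta\le p$, so $\|F-H\|=F(c)-\frac12$. This is the term $v=c$ in (4).

*Case 2: $F(c)-\frac12>2cf(c)$.* Let

$$a=\max_{z\ge0}\frac{F(z)-\frac12}{z+c},$$

attained at some $v>0$. Taking $z=c$ shows that $a>f(c)$. On $[0,\infty)$, the line $\frac12+a(z+c)$ lies above the concave function $F$ and touches it at $v$. Hence $f\ge a$ on $(0,v)$ and $f\le a$ on $(v,\infty)$. In particular $v\le c$.

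Set $\eta=a$ on $(0,c+v]$ and $\eta=p$ beyond. This function is nonincreasing, dominates $q$, and has integral $a(c+v)+1-F(v)=\frac12$. Therefore

$$\|F-H\|=\int_{-v}^v(f-a)=\frac{c}{c+v}\,(2F(v)-1)\le M .$$

In the normal case, reduce by invariance to $F=N(0,I_d)$ and $x=-ce_1$. Vectors $w$ along $e_1$ give the lower bound. For the upper bound use $H\otimes N(0,I_{d-1})$, with $H$ constructed as above from $\Phi$. Its distance from $F$ is $\|\Phi-H\|$. It belongs to $\mathcal S_x$ because convolutions of symmetric unimodal distributions on the line are symmetric unimodal (Wintner, 1938). $\square$

**Proof of Proposition 7.** We may assume $\varepsilon<1$. Let $U=(U_1,\dots,U_n)$ be a uniform sample on $[0,1]$. Let $R(U)$ be the supremum of $|x|$ over points left unflagged after at most $k-1$ replacements in $U$, with $R(U)=0$ if there are none. This is finite almost surely. Choose $a>1$ with $P\{R(U)\ge(a-1)/2\}\le\varepsilon/2$.

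Put $\delta=\varepsilon/(2n)$. Let $F$ mix the uniform distributions on $[0,1]$, $[a,a+1]$ and $[0,a+1]$ with weights $(1-\delta)/2$, $(1-\delta)/2$ and $\delta$. Its unique median is $\theta=(a+1)/2$. We can realize the sample so that, with probability at least $1-\varepsilon$, each $X_i$ equals $U_i$ or $U_i+a$, and $R(U)<(a-1)/2$.

On that event, move $(n-B-k+1)_+$ of the upper observations down by $a$. The result differs from $U$ in at most $k-1$ places, so it flags $\theta$. Alternatively, move $(B-k+1)_+$ of the lower observations up by $a$. The result differs from $U+a$ in at most $k-1$ places, so it also flags $\theta$. This proves the bound.

If chord outlyingness flags $y$, then by Lemma 4(i) the depth of $y$ in the modified sample is at most $(k-1)/n$. Almost surely, all $y$ near $\theta$ have depth $\min\{B,n-B\}/n$ in the original sample. Each replacement lowers the depth by at most $1/n$, which gives the reverse inequality. $\square$

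**Proof of Proposition 8.** In (i), $x$ is flagged exactly when one of the two counts is at most $r-1$. This gives $k(x)$.

In (ii), a sample has median $\mu$ and flags $x$ exactly when all three counts are at least $h$. A replacement raises each count by at most $1$, so the formula is a lower bound for $k(x)$.

To attain it, move observations to $\mu$ one at a time. This never lowers a count. We check that each move can raise every count that is still below $h$.

At most one of the first two counts is below $h$. If it is the first, move the smallest observation. Should the third count also be below $h$, at least $h$ observations lie outside the interval in question, and fewer than $h$ of them are at least $\mu$. The smallest observation is then outside the interval, so both counts rise. The second count is handled symmetrically. If only the third is below $h$, move any observation outside the interval.

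In both parts, $k(x)/n$ is within $2\Delta_n+O(1/n)$ of its population analogue, uniformly in $x$. That analogue is continuous in $x$ because $F$ is uniformly continuous. The limits follow from (5) and symmetry.

Finally, let $\beta\ge1$ and $u=F(z)-\frac12$. Concavity gives $F(z+z/\beta)-F(z-z/\beta)\le2u/\beta$. The limit in (ii) is therefore at least

$$\min_{u\ge0}\max\{u,\ \tfrac12-2u/\beta\}=\frac{\beta}{2\beta+4}.$$

The uniform distribution on $[-1,1]$ attains this value at $z=\beta/(\beta+2)$. $\square$

**Proof of Proposition 9.** A point $x$ is below the lower fence exactly when $\hat Q_1-x>\lambda(\hat Q_3-x)$. Equivalently, some $w>0$ satisfies $w(\hat Q_1-x)>\lambda$ and $w(\hat Q_3-x)\le1$. This says that each of the disjoint sets $\{y:w(y-x)\le\lambda\}$ and $\{y:w(y-x)>1\}$ holds at most $r-1$ observations.

The excess observations in each set must be moved, and it suffices to place them between the two sets. Negative $w$ corresponds to the upper fence. This gives $k(x)$.

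As in the preceding proof, the limit is

$$\inf_{z>0}\big\{F(\lambda z)-\alpha+(1-\alpha-F(z))_+\big\}.$$

The expression is nondecreasing for $z\ge F^{-1}(1-\alpha)$, which yields the stated form. For $z\le F^{-1}(1-\alpha)$, concavity gives

$$F(z)-F(\lambda z)\le(1-\lambda)(\tfrac12-\alpha).$$

Equality holds at the endpoint when $F$ is uniform. $\square$

**Proof of Proposition 10.** Let $w>0$, and put $u=x+t/w$ and $v=x+1/w$. With $i-1=\#\{X_l<u\}$ and $j=\#\{X_l\le v\}$,

$$nD_{w,t}(x,\hat F_n)=n/2-(i-1)+t(j-n/2).$$

Suppose this exceeds $n\lambda\ge n/2$. Then $j>n/2$, $j-i+1>n\lambda$, and

$$t>\tau:=\frac{i-1+n(\lambda-\frac12)}{j-n/2}\in[0,1).$$

Since $x<u\le X_{i:n}\le X_{j:n}\le v$, we get $(X_{i:n}-x)/(X_{j:n}-x)\ge t>\tau$. That is,

$$x<X_{i:n}-\frac{\tau}{1-\tau}\,(X_{j:n}-X_{i:n}),$$

and the right side is the $(i,j)$ term in $L$.

Conversely, suppose this inequality holds for a pair with $j-i+1>n\lambda$. Take $v=X_{j:n}$ and $\tau<t<(X_{i:n}-x)/(X_{j:n}-x)$. At most $i-1$ observations lie below $u$, and at least $j$ are at most $v$. Hence $D_{w,t}(x,\hat F_n)>\lambda$.

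Thus positive $w$ flag exactly the points below $L$. Reflection treats negative $w$. $\square$

## References

Agostinelli, C. and Romanazzi, M. (2011). Local depth. *J. Statist. Plann. Inference* 141, 817–830.

Becker, C. and Gather, U. (1999). The masking breakdown point of multivariate outlier identification rules. *J. Amer. Statist. Assoc.* 94, 947–955.

Dang, X. and Serfling, R. (2010). Nonparametric depth-based multivariate outlier identifiers, and masking robustness properties. *J. Statist. Plann. Inference* 140, 198–213.

Davies, L. and Gather, U. (1993). The identification of multiple outliers. *J. Amer. Statist. Assoc.* 88, 782–792.

Davies, P. L. and Gather, U. (2005). Breakdown and groups (with discussion). *Ann. Statist.* 33, 977–1035.

Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition.* Springer.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation.* Springer.

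Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*, 157–184. Wadsworth.

Donoho, D. L. and Liu, R. C. (1988). The "automatic" robustness of minimum distance functionals. *Ann. Statist.* 16, 552–586.

Hartigan, J. A. and Hartigan, P. M. (1985). The dip test of unimodality. *Ann. Statist.* 13, 70–84.

He, X. and Simpson, D. G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Ann. Statist.* 21, 314–337.

He, X., Simpson, D. G. and Portnoy, S. L. (1990). Breakdown robustness of tests. *J. Amer. Statist. Assoc.* 85, 446–452.

Ke, T. and Avella Medina, M. (2026). The threshold breakdown point. arXiv:2605.04317.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30, 307–358.

Luo, Y. and Gao, C. (2024). Adaptive robust confidence intervals. arXiv:2410.22647.

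Rado, R. (1946). A theorem on general measure. *J. London Math. Soc.* 21, 291–300.

Serfling, R. and Wang, S. (2014). General foundations for studying masking and swamping robustness of outlier identifiers. *Statist. Methodol.* 20, 79–90.

Tyler, D. E. (1994). Finite sample breakdown points of projection based multivariate location and scatter statistics. *Ann. Statist.* 22, 1024–1044.

Wang, S. and Serfling, R. (2015). On masking and swamping robustness of leading nonparametric outlier identifiers for univariate data. *J. Statist. Plann. Inference* 162, 62–74.

Wang, S. and Serfling, R. (2018). On masking and swamping robustness of leading nonparametric outlier identifiers for multivariate data. *J. Multivariate Anal.* 166, 32–49.

Wintner, A. (1938). *Asymptotic Distributions and Infinite Convolutions.* Edwards Brothers.

Yohai, V. J. and Zamar, R. H. (2004). Robust nonparametric inference for the median. *Ann. Statist.* 32, 1841–1857.

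Zhang, J. (1996). The sample breakdown points of tests. *J. Statist. Plann. Inference* 52, 161–181.

Zhu, B., Jiao, J. and Steinhardt, J. (2020). When does the Tukey median work? arXiv:2001.07805.
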